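# Minimax Regret Dynamic Treatment Regimes Under Partial Identification: A Bellman Equation and Two Sharp Constants

Claude

*Autonomous unpublished manuscript*

**Abstract**: When a time-varying instrumental variable (IV) identifies the potential outcome distributions only partially, a dynamic treatment regime (DTR) must be chosen without knowing which regime is best. For one decision, minimizing the maximum regret leads to a midpoint rule, which Chen and Zhang extended to several decisions through a weighted Bellman equation. We show that this extension does not control regret. For any pre-specified weights, its regret can approach the whole range of the outcome while the minimax regret is exponentially small in the number of stages $K$. We then solve the minimax regret problem for any $K$, finite outcome spaces, and arbitrary compact convex stagewise identified sets. The minimax regret obeys an exact Bellman equation in which the weight is a state variable, and a convex program yields an optimal randomized regime. Our main results determine the worst-case cost of using simpler regimes. The best deterministic regime is within a factor $e$ of the optimum, and no smaller constant is valid for all $K$. An explicit backward induction is within a factor $C_K<2$ of the best deterministic regime, where $C_K^K=C_K^{K-1}+\dots+1$, and no deterministic backward induction rule has a better guarantee. A $Q$-learning estimator with two regressions per stage attains the factor 2 up to additive estimation error.

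**Keywords**: Backward induction, Dynamic treatment regime, Instrumental variable, Minimax regret, Partial identification

## 1 Introduction

A dynamic treatment regime (DTR) selects each treatment in a sequence according to what has been observed so far. When regimes are learned from observational records, an instrumental variable (IV) resolves unmeasured confounding only in part. The data confine the potential outcome distributions to a set (Balke and Pearl, 1997), and different members of that set favor different regimes. A standard response is to minimize the maximum regret, the largest shortfall relative to the regime one would use if the truth were known (Savage, 1951; Manski, 2007). For one binary decision this problem is well understood. The IV-optimal rule of Pu and Zhang (2021) is the deterministic minimax regret rule, and it compares the midpoints of two identified intervals (Cui, 2021).

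Chen and Zhang (2023) carried IV-optimality to $K$ stages. They attach an IV-constrained set of transition laws to every history and action, and pass backward a weighted average of the worst-case and best-case $Q$-functions. They offer the weight $1/2$ as the multiple-stage form of the min-max criterion, but do not study the maximum regret of the resulting regime over the IV-constrained sets. We ask what the minimax regret DTR is, and how nearly it can be reached by the deterministic, backward-inductive methods used in practice.

Our first finding is negative: no pre-specified weights give a guarantee that is uniform in the horizon (Theorem 2.1). An exact Bellman equation does exist, but its weight is chosen adversarially and updated by Bayes' rule along the trajectory (Theorem 3.1). The optimal regime is in general randomized, and its late decisions depend on options that were declined earlier.

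Our main results show that both complications can be removed at a small cost, which we determine exactly. Giving up randomization multiplies the minimax regret by at most $e$, and this constant is sharp (Theorem 4.1). Requiring in addition that the regime be built by backward induction costs a further worst-case factor of exactly $C_K$, where $C_1=1$, $C_2=1.618\ldots$, $C_3=1.839\ldots$, and $C_K\uparrow2$ (Theorem 5.1). The upper bounds do not depend on the strength of the instrument, the shape of the identified sets, or the size of the outcome spaces.

Other work on partially identified DTRs uses a partial order (Han, 2024), or maximin and $\alpha$-maximin criteria (Bruns-Smith and Zhou, 2023; Saghafian, 2024; Alvarez and Ferrando, 2026). Over product sets, maximin problems are solved by robust dynamic programming (Iyengar, 2005; Nilim and El Ghaoui, 2005). Minimax regret is hard to compute in uncertain Markov decision processes (Xu and Mannor, 2009), and its dynamic inconsistency is well known (Hayashi, 2009; Halpern and Leung, 2016; Lim and Park, 2026). Theorem 5.1 measures that inconsistency. Rigter et al. (2021) give a recursion on the state alone and report that it is exact under independent uncertainties. The example in Section 1.1 shows that no such recursion is exact in the present setting.

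The closest quantitative results concern linear objectives with interval coefficients. There the midpoint solution is within a factor 2 of the deterministic minimax regret (Kasperski and Zieliński, 2006), and even of the randomized one (Mastin et al., 2015). Those arguments use the central symmetry of a box. The trajectory laws of a multiple-stage problem have no such symmetry, and Theorem 4.1 shows that the second statement is false for them. The constant $1/e$ also arises in minimax regret pricing (Bergemann and Schlag, 2008), and our extremal example uses the same equalizing device. To our knowledge, the matching upper bound over all sequential problems is new.

Section 2 formulates the problem and Section 3 solves it exactly. Sections 4 and 5 treat deterministic regimes and backward induction. Section 6 concerns estimation, and Section 7 discusses scope and open problems. The proofs are collected in the Supplementary Material.

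### 1.1 Example: A Two-Stage Problem With No Regime That Is Minimax at Both Stages

At the first stage, standard care gives a known reward of 8. A new treatment either succeeds, with reward 16, or leads to a second decision. At the second stage, standard care gives 3, and a new treatment gives 8 or 0. Neither success probability is identified.

Viewed from the second stage, standard care has maximum regret 5 and the new treatment has maximum regret 3, so the new treatment is preferred. Viewed from the first stage, immediate standard care has maximum regret 8, and so does trying both new treatments. Trying the first new treatment and falling back on standard care has maximum regret 5. The best deterministic regime thus makes the second-stage choice that the second stage alone would reject. Mixing this regime with immediate standard care, with probabilities $8/13$ and $5/13$, lowers the maximum regret to $40/13$.

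## 2 Minimizing Regret With an Instrumental Variable

### 2.1 Minimax Regret Rules for a Single Decision

Suppose the mean reward of action $a\in\{\pm1\}$ is known to lie in $[L_a,U_a]$. The maximum regret of $a$ is $\max\{0,U_{-a}-L_a\}$, so the best deterministic rule maximizes $L_a+U_a$. When the intervals overlap, the best randomized rule takes $a$ with probability proportional to $U_a-L_{-a}$ (Manski, 2007). Randomization lowers the maximum regret by a factor of at most 2.

### 2.2 IV-Constrained Sets and Minimax Regret DTRs

We adopt the framework of Chen and Zhang (2023, Section 4). At stage $k\le K$, an action $a_k\in\{\pm1\}$ is followed by an outcome $y_k=(r_k,x_{k+1})$, consisting of a reward and new covariates. The outcome lies in a finite set $\mathcal Y_k$. A history at stage $k$ is $h=(x_1,a_1,y_1,\dots,a_{k-1},y_{k-1})$, and histories at stage $K+1$ are terminal. We write $h'=(h,a,y)$ for the next history and $r$ for the reward component of $y$. A *node* $\nu$ is either a history $h$ or a pair $(h,a)$.

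To each pair $(h,a)$ is attached a nonempty compact convex *IV-constrained set* $\mathcal P_{h,a}$ of laws for $y$. A *model* is an element $p=(p_{h,a})$ of the product $\mathcal P=\prod_{h,a}\mathcal P_{h,a}$. Define
$$\overline{\mathbb E}_{h,a}f=\max_{q\in\mathcal P_{h,a}}\sum_yq(y)f(y),\qquad \underline{\mathbb E}_{h,a}f=\min_{q\in\mathcal P_{h,a}}\sum_yq(y)f(y).$$
In the following two settings, a product of this kind is the exact identified set.

**Example 1 (Stage-specific confounding).** Let $Z_k\in\{\pm1\}$ be a valid instrument with no defiers, and let the confounders be drawn afresh at each stage given the history. Then
$$\mathcal P_{h,a}=\{q:q\ge m_{h,a}\},\qquad m_{h,a}(y)=\mathbb P(A_k=a,Y_k=y\mid H_k=h,Z_k=a).\tag{2.1}$$
The remaining mass belongs to subjects who never take $a$ at $h$. Their outcomes under $a$ can be changed, separately for each $(h,a)$, without changing the observed law.

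**Example 2 (Persistent confounding with refusals recorded).** Let the potential outcomes $Y_k(\vec a_k)$ and potential treatments $A_k(\vec a_{k-1},z_k)$ have any joint law, with $A_k$ nondecreasing in $z_k$, and let the instruments be independent of them. A subject *refuses* $a_k$ if $A_k(\vec a_{k-1},a_k)\ne a_k$. Suppose a regime recommends each treatment before administering it, so that $y_k$ can include a flag for whether any refusal has occurred. The probability of an unflagged trajectory equals its observed probability given $\vec Z_k=\vec a_k$. A subject who refuses $a_k$ after $\vec a_{k-1}$ never receives $\vec a_k$ in the data. That subject's outcomes indexed by $\vec a_k$ and its extensions can therefore be redrawn from arbitrary kernels. So $\mathcal P_{h,a}$ fixes the probabilities of unflagged outcomes and leaves the remaining mass free among flagged ones.

A regime $\pi$ specifies probabilities $\pi(a\mid h)$. It is *deterministic* if these are 0 or 1, and we then write $\pi(h)$ for its action. Let $V_p^\pi(\nu)$ be the expected reward from $\nu$ onward under model $p$, and let $V_p^\star(\nu)=\max_\pi V_p^\pi(\nu)$.

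**Definition 2.1 (Maximum regret and minimax regret).** Set
$$\operatorname{Reg}^\pi(\nu)=\max_{p\in\mathcal P}\{V_p^\star(\nu)-V_p^\pi(\nu)\}.$$
Let $\rho^\star(\nu)$ be the minimum of $\operatorname{Reg}^\pi(\nu)$ over all regimes, and let $\rho^{\det}(\nu)$ be its minimum over deterministic regimes.

We fix the initial history $h_1=x_1$. Different values of $x_1$ involve different coordinates of $p$, so the maximum regret in a population is $\mathbb E[\operatorname{Reg}^\pi(X_1)]$. All upper bounds below may be averaged accordingly.

### 2.3 The Regret of IV-Optimal DTRs

Given weights $\lambda(h,a)\in[0,1]$, the IV-optimal DTR of Chen and Zhang (2023, Section 4.3) maximizes over $a$ the function
$$Q_\lambda(h,a)=\lambda(h,a)\,\underline{\mathbb E}_{h,a}[r+V_\lambda(h')]+\{1-\lambda(h,a)\}\,\overline{\mathbb E}_{h,a}[r+V_\lambda(h')],\tag{2.2}$$
where $V_\lambda(h)=\max_aQ_\lambda(h,a)$ and $V_\lambda=0$ at terminal histories.

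**Theorem 2.1 (Pre-specified weights do not control regret).** Let $K\ge2$ and $\varepsilon\in(0,1)$ satisfy $\eta:=(1-\varepsilon/2)^K<1/2$. Let every $y_k$ be binary, with $y_K$ the only reward. For any weights $\lambda$, there are sets of the form (2.1), with every $m_{h,a}$ of total mass at least $1-\varepsilon$, such that each IV-optimal DTR $\pi$ satisfies
$$\operatorname{Reg}^\pi(h_1)\ge1-2\eta,\qquad\text{while}\qquad\rho^{\det}(h_1)\le2\eta.$$

Repeated averaging gives exponentially small weight to models that are unfavorable at every stage, although the data do not make these models less plausible than the others.

## 3 Computing Minimax Regret Dynamic Treatment Regimes

For $w\in[0,1]$, define
$$U(\nu)=\max_pV_p^\star(\nu),\qquad L^\pi(\nu)=\min_pV_p^\pi(\nu),\qquad F^\pi(\nu;w)=\max_p\{V_p^\star(\nu)-wV_p^\pi(\nu)\}.$$
Thus $F^\pi(\nu;0)=U(\nu)$ and $F^\pi(\nu;1)=\operatorname{Reg}^\pi(\nu)$. All these quantities vanish at terminal histories.

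**Proposition 3.1 (Evaluating a regime).** With $w_a=w\pi(a\mid h)$,
$$\begin{aligned}
L^\pi(h,a)&=\underline{\mathbb E}_{h,a}[r+L^\pi(h')],&L^\pi(h)&=\textstyle\sum_a\pi(a\mid h)L^\pi(h,a),\\
F^\pi(h,a;w)&=\overline{\mathbb E}_{h,a}[(1-w)r+F^\pi(h';w)],&F^\pi(h;w)&=\max_a\{F^\pi(h,a;w_a)-w_{-a}L^\pi(h,-a)\}.
\end{aligned}$$
In particular, $\operatorname{Reg}^\pi(h,a)=\overline{\mathbb E}_{h,a}[\operatorname{Reg}^\pi(h')]$. If $\pi$ takes action $a$ at $h$ with probability one, then
$$\operatorname{Reg}^\pi(h)=\max\{\operatorname{Reg}^\pi(h,a),\ U(h,-a)-L^\pi(h,a)\}.\tag{3.1}$$

Equation (3.1) shows why ordinary dynamic programming fails. The continuation of a regime must have both small regret and a large worst-case value, and the right compromise depends on the action not taken. Two scalar state variables suffice to track this compromise.

**Theorem 3.1 (Dynamic programming for minimax regret).**

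1. For $w,\lambda\in[0,1]$, set $W=0$ at terminal histories and define
$$W(h;w,\lambda)=\min_{w_{+1}+w_{-1}=w}\ \max_{\lambda_{+1}+\lambda_{-1}=1+\lambda}\ \sum_aW(h,a;w_a,\lambda_a),\tag{3.2}$$
$$W(h,a;w,\lambda)=\max_{\bar q,\underline q\in\mathcal P_{h,a}}\sum_y\Big[\big\{(1-\lambda)(1-w)\bar q(y)-\lambda w\underline q(y)\big\}r+\mu(y)\,W\Big(h';w,\frac{\lambda\underline q(y)}{\mu(y)}\Big)\Big].\tag{3.3}$$
Here $w_a,\lambda_a\in[0,1]$ and $\mu=(1-\lambda)\bar q+\lambda\underline q$, and terms with $\mu(y)=0$ are zero. Then $\rho^\star(h)=W(h;1,0)$ at every history.

2. Consider variables $w(\nu)\ge0$, $M(\nu)$ and $F(\nu)$, with $w(h_1)=1$ and $M=F=0$ at terminal histories. Minimize $F(h_1)$ subject to the following constraints for all $h,a,y$:
$$\begin{aligned}
w(h)&=w(h,+1)+w(h,-1),&w(h')&=w(h,a),\\
M(h)&\le M(h,+1)+M(h,-1),&M(h,a)&\le\underline{\mathbb E}_{h,a}[w(h,a)r+M(h')],\\
F(h)&\ge F(h,a)-M(h,-a),&F(h,a)&\ge\overline{\mathbb E}_{h,a}[\{1-w(h,a)\}r+F(h')].
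\end{aligned}$$
This convex program has value $\rho^\star(h_1)$. Any solution gives a minimax regret regime $\pi(a\mid h)=w(h,a)/w(h)$, defined arbitrarily where $w(h)=0$.

The state $w$ is the product of the regime's action probabilities so far. The state $\lambda$ plays the part of the pessimism weight in (2.2), but is no longer chosen by the analyst. It can be read as the probability, under a least favorable mixture of models, that some earlier action was a mistake. It can only increase when an action is taken, and it is updated by Bayes' rule when an outcome is seen.

The program in Part 2 uses the sequence form of von Stengel (1996). It has three variables per node and is linear in Examples 1 and 2. It can also enforce that $\pi$ is never worse than a deterministic baseline $\pi^{\mathrm b}$. To do so, add a copy $F^{\mathrm b}$ of the variables $F$ and their constraints, impose the constraint on $F^{\mathrm b}(h)$ only for $a=\pi^{\mathrm b}(h)$, and require $F^{\mathrm b}(h_1)\le0$. The proof is the same, with $V_p^{\pi^{\mathrm b}}$ in place of $V_p^\star$.

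## 4 Removing Randomization

Treatment guidelines are almost always deterministic. Since randomization can halve the regret of one decision, its benefit might be expected to grow without bound in the number of decisions. The next theorem shows that the benefit stays bounded.

**Theorem 4.1 (The value of randomization).** For every $K$ and every collection of IV-constrained sets,
$$\rho^{\det}(h_1)\le e\cdot\rho^\star(h_1).$$
For every $K$ there is a problem with $\rho^{\det}(h_1)=1$ and $\rho^\star(h_1)\le(1+1/K)^{-K}$. Hence $e$ cannot be replaced by a smaller constant.

The proof rounds a given randomized regime. It carries a family of bounds that trade regret against worst-case value. Each bound is linear with signs that let it pass through an arbitrary IV-constrained set. At a decision, a scalar inequality (Lemma A.1) shows that one of the two actions preserves some member of the family.

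## 5 Approximating Minimax Regret by Backward Induction

Backward induction reduces the estimation of a regime to a sequence of regressions, so it is important to know how much regret it must concede.

**Definition 5.1 (Backward induction rule).** A backward induction rule assigns to each $K$-stage problem a deterministic regime. Its action at $h$ may depend only on $K$, on $h$, and on the IV-constrained sets attached to $h$ and its descendants.

The definition places no limit on computation. It covers the maximin regime and all IV-optimal DTRs with pre-specified weights. Given positive numbers $\gamma_k$, consider the following rule at stage $k$:
$$\begin{aligned}
U(h,a)&=\overline{\mathbb E}_{h,a}[r+U(h')],\qquad L^\pi(h,a)=\underline{\mathbb E}_{h,a}[r+L^\pi(h')],\\
\pi(h)&\in\arg\max_a\{L^\pi(h,a)+\gamma_kU(h,a)\},\\
U(h)&=\max_aU(h,a),\qquad L^\pi(h)=L^\pi(h,\pi(h)).
\end{aligned}\tag{5.1}$$
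Recursion (2.2) averages two bounds and passes the average backward. Recursion (5.1) passes the bounds backward separately and combines them only to choose an action. Its upper bound refers to the best regime, and its lower bound to the regime actually used. When every $\gamma_k=1$, we call the result the *midpoint regime* $\pi^{\mathrm{mid}}$.

Let $C_K$ be the positive solution of $\sum_{j=1}^KC^{-j}=1$.

**Theorem 5.1 (The price of backward induction).**

1. At every history, $\operatorname{Reg}^{\pi^{\mathrm{mid}}}(h)\le2\rho^{\det}(h)$.
2. At stages $k\ge2$, use (5.1) with $\gamma_k=\sum_{j=1}^{K-k+1}C_K^{-j}$. At stage 1, take the action that minimizes the right side of (3.1). The resulting regime satisfies $\operatorname{Reg}^\pi(h)\le C_K\,\rho^{\det}(h)$ at every history.
3. There is a $K$-stage problem in which every deterministic regime has $\operatorname{Reg}^\pi(h)\ge C_K\,\rho^{\det}(h)>0$ at some history. Moreover, every backward induction rule has $\operatorname{Reg}^\pi(h_1)\ge C_K\,\rho^{\det}(h_1)>0$ in some $K$-stage problem.

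Part 2 puts weight $1/(1+\gamma_k)$ on the lower bound, so later decisions are more cautious than earlier ones. For $K=2$, the second-stage weight is $0.618\ldots$. Applying Theorem 4.1 to the problem that starts at $h$ gives the following consequence.

**Corollary 5.1 (One regime that is nearly minimax everywhere).** At every history, $\operatorname{Reg}^{\pi^{\mathrm{mid}}}(h)\le2e\cdot\rho^\star(h)$.

The constants $e$ and 2 also hold for any finite number of treatments. A choice among several treatments can be written as a sequence of binary choices separated by trivial outcomes, and neither constant depends on $K$.

## 6 Estimation and Theoretical Properties

The midpoint regime can be estimated by $Q$-learning with two pseudo-outcomes. Set $\hat U=\hat L=0$ at terminal histories. For $k=K,\dots,1$:

1. Fit $\hat U(h,a)$ to $\overline{\mathbb E}_{h,a}[r+\hat U(h')]$, and fit $\hat L(h,a)$ to $\underline{\mathbb E}_{h,a}[r+\hat L(h')]$.
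2. Choose $\hat\pi(h)\in\arg\max_a\{\hat U(h,a)+\hat L(h,a)\}$.
3. Set $\hat U(h)=\max_a\hat U(h,a)$ and $\hat L(h)=\hat L(h,\hat\pi(h))$.

In Example 1 the first step is an ordinary regression, because
$$\overline{\mathbb E}_{h,a}f=\mathbb E\big[\mathbb 1\{A_k=a\}f(Y_k)+\mathbb 1\{A_k\ne a\}\max_yf(y)\ \big|\ H_k=h,Z_k=a\big].$$
The same formula with a minimum gives $\underline{\mathbb E}_{h,a}f$.

Let $\delta(h)$ be the largest absolute error among the four quantities fitted at $h$ in Step 1. Define the accumulated error by
$$\mathcal E(h)=\delta(h)+\max_a\overline{\mathbb E}_{h,a}[\mathcal E(h')],$$
with $\mathcal E=0$ at terminal histories.

**Theorem 6.1 (Regret of the estimated midpoint regime).** For any fitted functions and any history,
$$\operatorname{Reg}^{\hat\pi}(h)\le2\rho^{\det}(h)+8\mathcal E(h).$$
Suppose further that, under every deterministic regime and every $p\in\mathcal P$, the law of $H_k$ has density at most $\mathsf c_k$ with respect to its observed law. Then
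$$\mathbb E[\operatorname{Reg}^{\hat\pi}(X_1)]\le2\,\mathbb E[\rho^{\det}(X_1)]+8\sum_{k=1}^K\mathsf c_k\,\mathbb E[\delta(H_k^{\mathrm{obs}})],$$
where the expectations are over a fresh trajectory.

The density condition is the bounded concentration assumption of Chen and Zhang (2023) for an unrestricted policy class. Under it, any $L^1$ rate for the regressions passes to the additive term. No margin condition is needed, although $L^{\hat\pi}$ is a discontinuous function of the fitted values.

## 7 Discussion

For product identified sets, minimax regret admits an exact dynamic program, and the worst-case costs of determinism and of backward induction are $e$ and $C_K$. In practice the guarantee requires one change to IV-based $Q$-learning, namely propagating two bounds in place of their average. The instrument enters only through the sets $\mathcal P_{h,a}$. The results therefore also apply to stagewise sensitivity models and to the sharp instrument-free sets of Alvarez and Ferrando (2026).

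The product structure is essential to our proofs. It can fail under persistent confounding when refusals are not recorded, and under assumptions such as monotone treatment response that link the two actions. If a product set merely contains the identified set, $\operatorname{Reg}^\pi$ remains a valid bound on regret, but our comparisons refer to the minimax regret over the larger set. We have also not treated restricted policy classes.

Two constants remain open. One is the exact value of randomization at a fixed horizon, which lies between $(1+1/K)^K$ and $e$. The other is the best guarantee relative to $\rho^\star$ for backward induction rules that may randomize, which is at most $2e$.

## References

Alvarez, A. and Ferrando, S. E. (2026). Sharp causal bounds for dynamic treatment regimes. arXiv:2609.06397.

Balke, A. and Pearl, J. (1997). Bounds on treatment effects from studies with imperfect compliance. *Journal of the American Statistical Association*, 92:1171–1176.

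Bergemann, D. and Schlag, K. H. (2008). Pricing without priors. *Journal of the European Economic Association*, 6:560–569.

Bruns-Smith, D. and Zhou, A. (2023). Robust fitted-Q-evaluation and iteration under sequentially exogenous unobserved confounders. arXiv:2302.00662.

Chen, S. and Zhang, B. (2023). Estimating and improving dynamic treatment regimes with a time-varying instrumental variable. *Journal of the Royal Statistical Society, Series B*, 85:427–453. Our citations refer to the version arXiv:2104.07822.

Cui, Y. (2021). Individualized decision-making under partial identification: three perspectives, two optimality results, and one paradox. *Harvard Data Science Review*, 3(3).

Halpern, J. Y. and Leung, S. (2016). Minimizing regret in dynamic decision problems. *Theory and Decision*, 81:123–151.

Han, S. (2024). Optimal dynamic treatment regimes and partial welfare ordering. *Journal of the American Statistical Association*, 119. arXiv:1912.10014.

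Hayashi, T. (2009). Stopping with anticipated regret. *Journal of Mathematical Economics*, 45:479–490.

Iyengar, G. N. (2005). Robust dynamic programming. *Mathematics of Operations Research*, 30:257–280.

Kasperski, A. and Zieliński, P. (2006). An approximation algorithm for interval data minmax regret combinatorial optimization problems. *Information Processing Letters*, 97:177–180.

Lim, C. and Park, Y. (2026). Dynamically consistent statistical decisions. arXiv:2607.10519.

Manski, C. F. (2007). Minimax-regret treatment choice with missing outcome data. *Journal of Econometrics*, 139:105–115.

Mastin, A., Jaillet, P., and Chin, S. (2015). Randomized minmax regret for combinatorial optimization under uncertainty. In *Proceedings of ISAAC*. arXiv:1401.7043.

Nilim, A. and El Ghaoui, L. (2005). Robust control of Markov decision processes with uncertain transition matrices. *Operations Research*, 53:780–798.

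Pu, H. and Zhang, B. (2021). Estimating optimal treatment rules with an instrumental variable: a partial identification learning approach. *Journal of the Royal Statistical Society, Series B*, 83:318–345.

Rigter, M., Lacerda, B., and Hawes, N. (2021). Minimax regret optimisation for robust planning in uncertain Markov decision processes. In *Proceedings of AAAI*. arXiv:2012.04626.

Saghafian, S. (2024). Ambiguous dynamic treatment regimes: a reinforcement learning approach. *Management Science*, 70.

Savage, L. J. (1951). The theory of statistical decision. *Journal of the American Statistical Association*, 46:55–67.

Sion, M. (1958). On general minimax theorems. *Pacific Journal of Mathematics*, 8:171–176.

von Stengel, B. (1996). Efficient computation of behavior strategies. *Games and Economic Behavior*, 14:220–246.

Xu, H. and Mannor, S. (2009). Parametric regret in uncertain Markov decision processes. In *Proceedings of the IEEE Conference on Decision and Control*.

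# Supplementary Material

## A Proofs Concerning the Population Regimes

### A.1 Proof of Theorem 2.1

Let $h_k$ be the stage-$k$ history in which all actions are $+1$ and all outcomes are 1. Put $\lambda_k=\lambda(h_k,+1)$ and
$$\alpha=\prod_{k=1}^K(1-\varepsilon\lambda_k),\qquad\beta=\prod_{k=1}^K(1-\varepsilon+\varepsilon\lambda_k).$$
The two $k$th factors sum to $2-\varepsilon$. Hence $\alpha\beta\le\eta^2$, and so $\min\{\alpha,\beta\}\le\eta$.

In both cases below, $\mathcal P_{h_k,+1}=\{q:q(1)\ge1-\varepsilon\}$ for $k<K$, and all sets other than $\mathcal P_{h_k,+1}$, $k\le K$, are singletons. After action $-1$ at $h_1$, the final reward has mean $c$ whatever happens in between. After action $-1$ at $h_k$ with $k\ge2$, the final reward is 0. Call the outcome 0 after $(h_k,+1)$, $k<K$, an *exit*.

*Case $\alpha\le\eta$.* Let an exit lead to final reward 0, as with death. Take $\mathcal P_{h_K,+1}=\{q:q(1)\ge1-\varepsilon\}$ and $c=2\eta$. Recursion (2.2) gives $Q_\lambda(h_1,+1)=\alpha<c$, so an IV-optimal DTR starts with $-1$. Its regret is $1-2\eta$ in the model where $q(1)=1$ at every $(h_k,+1)$. The regime that always takes $+1$ has regret at most $c=2\eta$ in every model.

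*Case $\beta\le\eta$.* Let an exit lead to final reward 1, as with cure. Take $\mathcal P_{h_K,+1}=\{q:q(0)\ge1-\varepsilon\}$ and $c=1-2\eta$. Now $Q_\lambda(h_1,+1)=1-\beta>c$, so an IV-optimal DTR starts with $+1$. In the model with no exits and $q(0)=1$ at $(h_K,+1)$, it earns 0 and has regret $1-2\eta$. Starting with $-1$ has regret at most $1-c=2\eta$ in every model. ∎

### A.2 Proofs of Proposition 3.1 and Theorem 3.1

*Proof of Proposition 3.1.* For fixed $p$,
$$V_p^\star(h,a)-wV_p^\pi(h,a)=\sum_yp_{h,a}(y)\{(1-w)r+V_p^\star(h')-wV_p^\pi(h')\}.$$
The terms in braces depend on disjoint sets of coordinates of $p$, and none depends on $p_{h,a}$. Since $\mathcal P$ is a product, we may maximize each term separately and then maximize over $p_{h,a}$. This gives the formula for $F^\pi(h,a;w)$. Next,
$$V_p^\star(h)-wV_p^\pi(h)=\max_a\big[\{V_p^\star(h,a)-w_aV_p^\pi(h,a)\}-w_{-a}V_p^\pi(h,-a)\big].$$
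Exchange the maxima over $p$ and $a$, and optimize the two subtrees separately. This gives the formula for $F^\pi(h;w)$. The formulas for $L^\pi$ follow from the same separation, and the last claims are the case $w=1$. ∎

*Proof of Theorem 3.1, Part 1.* We show that
$$W(\nu;w,\lambda):=\min_\pi\{(1-\lambda)F^\pi(\nu;w)-\lambda wL^\pi(\nu)\}\tag{A.1}$$
satisfies (3.2) and (3.3). This suffices, since (A.1) equals $\rho^\star(\nu)$ at $(w,\lambda)=(1,0)$.

The *plan* of a regime from $\nu$ lists, for each later node, the product of the action probabilities on the path from $\nu$ to that node. The plans form a polytope, and $V_p^\pi(\nu)$ is linear in the plan. So $F^\pi(\nu;w)$ and $-L^\pi(\nu)$ are continuous convex functions of the plan. We use the minimax theorem (Sion, 1958): for a continuous convex-concave function on a product of compact convex sets, the minimum and maximum may be exchanged.

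At $\nu=(h,a)$, Proposition 3.1 writes the objective in (A.1) as
$$\max_{\bar q,\underline q}\sum_y\big[(1-\lambda)\bar q(y)\{(1-w)r+F^\pi(h';w)\}-\lambda w\underline q(y)\{r+L^\pi(h')\}\big].$$
The sum is convex in the plans from the histories $h'$ and linear in $(\bar q,\underline q)$. Exchange the minimum and maximum, and minimize separately at each $h'$. With $\lambda'=\lambda\underline q(y)/\mu(y)$, the part depending on the plan from $h'$ is
$$\mu(y)\{(1-\lambda')F^\pi(h';w)-\lambda'wL^\pi(h')\}.$$
Its minimum is $\mu(y)W(h';w,\lambda')$, which proves (3.3).

At $\nu=h$, fix $\pi(\cdot\mid h)$ and hence $(w_{+1},w_{-1})$. Write the maximum over $a$ in $F^\pi(h;w)$ as a maximum over probability vectors $(\xi_{+1},\xi_{-1})$, and put $\lambda_a=1-(1-\lambda)\xi_a$. The objective becomes
$$\max_{\lambda_{+1}+\lambda_{-1}=1+\lambda}\sum_a\{(1-\lambda_a)F^\pi(h,a;w_a)-\lambda_aw_aL^\pi(h,a)\}.$$
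Exchange this maximum with the minimum over the plans from $(h,+1)$ and $(h,-1)$. Minimizing the result over $\pi(\cdot\mid h)$ proves (3.2). ∎

*Proof of Theorem 3.1, Part 2.* The program is convex because $\overline{\mathbb E}$ is convex and $\underline{\mathbb E}$ is concave. Given $\pi$, let $w$ be its plan from $h_1$, and put $M=wL^\pi$ and $F(\nu)=F^\pi(\nu;w(\nu))$. By Proposition 3.1 this point is feasible, with objective $\operatorname{Reg}^\pi(h_1)$.

Conversely, a feasible point defines a regime $\pi$ with plan $w$. Backward induction with Proposition 3.1 gives $M\le wL^\pi$, and then $F(\nu)\ge F^\pi(\nu;w(\nu))$. Hence $F(h_1)\ge\operatorname{Reg}^\pi(h_1)$. ∎

### A.3 A Family of Stopping Problems

Both sharpness claims use the following construction. Take $c_1>\dots>c_K>0$ and $u_1>\dots>u_K$ with $u_k>c_k$, and put $c_{K+1}=u_{K+1}=0$. Let $h_k$ be the stage-$k$ history in which all actions are $+1$ and all rewards are 0. At $h_k$, action $-1$ pays $c_k$ surely. Action $+1$ pays $u_k$ or 0, with unrestricted probabilities. At every other history both actions pay 0.

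A deterministic regime started at $h_k$ *stops at $j$* if $h_j$ is the first of $h_k,\dots,h_K$ at which it takes $-1$. We set $j=K+1$ if there is no such history. We have $U(h_i,+1)=u_i$ and $U(h_i,-1)=c_i$. A regime stopping at $j$ has $L^\pi(h_i,+1)=c_j$ for $k\le i<j$. Iterating (3.1) gives
$$\operatorname{Reg}^\pi(h_k)=\max\{c_k-c_j,\ u_j-c_j\}.\tag{A.2}$$

### A.4 Proof of Theorem 4.1

#### A.4.1 A scalar inequality

For $\theta\in[0,1]$ and $w\in(0,1]$, define
$$\varphi_\theta(w)=\min_{\kappa\in[\theta,1]}\big\{(1-\theta)e^{\theta-\kappa}-(1-\kappa)(1-w)\big\}.$$
Then $\varphi_0(1)=1/e$ and $\varphi_1\equiv0$. For $\theta<1$ we have
$$0<\varphi_\theta(w)\le(1-\theta)w,\qquad\varphi_\theta(w)\le\varphi_0(w).\tag{A.3}$$
Indeed, $(1-\kappa)e^\kappa$ decreases on $[0,1]$, so the expression in braces is at least $w(1-\theta)e^{\theta-\kappa}>0$. Taking $\kappa=\theta$ gives the second inequality. For the third, consider the expression $e^{-\kappa}-(1-\kappa)(1-w)$ that defines $\varphi_0$. If $\kappa\ge\theta$, it is at least the corresponding expression for $\varphi_\theta$, since $(1-\theta)e^\theta\le1$. If $\kappa<\theta$, it is at least $(1-\kappa)w\ge\varphi_\theta(w)$.

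**Lemma A.1 (Splitting).** Let $\theta\in[0,1)$. Let $w_{\pm1}>0$ have sum $w\le1$, and let $N_{\pm1}\ge0$ have sum $N<\varphi_\theta(w)$. Put
$$x_a=\min\Big\{1,\frac{N_a}{1-w_a}\Big\},\qquad\theta_a=\max\{\theta,x_{-a}\}.$$
Then $N_a<\varphi_{\theta_a}(w_a)$ for at least one $a$.

*Proof.* Write $s=1-w$ and $s_a=1-w_a>0$. The inequality $N\ge\varphi_\theta(w)$ holds if and only if
$$e^\kappa\{(1-\kappa)s+N\}\ge(1-\theta)e^\theta\quad\text{for some }\kappa\in[\theta,1].\tag{A.4}$$
The left side has derivative $e^\kappa(N-\kappa s)$. When $s>0$, it is therefore largest at $\kappa=\max\{\theta,\min\{1,N/s\}\}$.

Suppose the conclusion fails for both actions. Label them $a$ and $b$ so that $x_a\ge x_b$, and put $u=x_b$ and $v=\max\{\theta,x_a\}=\theta_b$. Apply the equivalence (A.4) to $(N_a,w_a,\theta_a)$ and to $(N_b,w_b,\theta_b)$. In both cases the maximizing $\kappa$ is $v$, so
$$e^v\{(1-v)s_a+N_a\}\ge(1-\theta_a)e^{\theta_a},\tag{A.5}$$
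$$N_b\ge(1-v)w_b.\tag{A.6}$$
We derive the contradiction $N\ge\varphi_\theta(w)$. Note that $s=s_a-w_b$.

*Case 1: $u\le\theta$.* Here $\theta_a=\theta$. By (A.6), $(1-v)s+N\ge(1-v)s_a+N_a$. So (A.5) gives (A.4) with $\kappa=v$.

In the remaining cases $u>\theta$, so $\theta_a=u$ and $v=x_a\ge u>0$. By (A.3), it is enough to show $N\ge\varphi_0(w)$.

*Case 2: $u>\theta$ and $u+v\le1$.* Both $u$ and $v$ are below 1, so $N_a=vs_a$ and $N_b=u(1-w_b)$. Then (A.5) reads $s_a\ge(1-u)e^{u-v}$. Also, (A.6) gives $w_b\le u/(1-v+u)$. Since $1-v\le1-u$,
$$(1-v)w_b\le\frac{u(1-v)}{(1-v)+u}\le u(1-u).$$
For $\kappa=u+v$ we obtain
$$e^\kappa\{(1-\kappa)s+N\}=e^{u+v}\{(1-u)s_a+u-(1-v)w_b\}\ge e^{2u}\{(1-u)^2+u^2\}\ge1.$$
The last step uses $e^{-2u}\le1-2u+2u^2$. By (A.4), $N\ge\varphi_0(w)$.

*Case 3: $u>\theta$ and $u+v>1$.* We show $N\ge1/e$. This suffices because the choice $\kappa=1$ gives $\varphi_0(w)\le1/e$. Since $s_a+s_b\ge1$, we have $N_b\ge us_b\ge u(1-s_a)$, and hence
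$$N\ge u+(N_a-us_a).$$
Moreover,
$$N_a-us_a\ge(v-u)\{(1-v)s_a+N_a\}.$$
If $v<1$, this is an equality because $N_a=vs_a$. If $v=1$, it follows from $N_a\ge s_a$. Combining the last two displays with (A.5) gives
$$N\ge u+(1-u)(v-u)e^{-(v-u)}.$$
If $u\ge1/e$, we are done. Otherwise $1\ge v-u>1-2u>0$. Since $xe^{-x}$ increases on $[0,1]$,
$$eN\ge eu+(1-u)(1-2u)e^{2u}\ge eu+(1-u)(1-4u^2)\ge1+(e-2)u\ge1.$$
Here we used $e^{2u}\ge1+2u$ and $4u(1-u)\le1$. ∎

#### A.4.2 Rounding a randomized regime

Fix a regime $\sigma$ whose action probabilities are all positive, and let $w(\nu)>0$ be its plan from $h_1$. At each node put
$$F(\nu)=F^\sigma(\nu;w(\nu)),\qquad M=wL^\sigma,\qquad S=F+M,\qquad N=wS-M=wF-(1-w)M.$$
Since $V_p^\sigma\le V_p^\star$, we have $F\ge(1-w)U\ge(1-w)L^\sigma$. Together with $F=N+(1-w)S$, this gives
$$N\ge0,\qquad(1-w)(U-S)\le N.\tag{A.7}$$

**Lemma A.2 (Rounding).** For every node $\nu$ and every $\theta\in[0,1)$, there is a deterministic regime $\pi$ from $\nu$ such that
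$$\operatorname{Reg}^\pi(\nu)\le t,\qquad L^\pi(\nu)\ge S(\nu)-(1-\theta)t,\qquad\text{where }t=\frac{N(\nu)}{\varphi_\theta(w(\nu))}.$$

*Proof.* We use backward induction over nodes. At a terminal history $\operatorname{Reg}^\pi$, $L^\pi$, $S$ and $N$ all vanish.

*Nodes $\nu=(h,a)$.* Every successor $h'$ has $w(h')=w(\nu)=:w$. Write $\varphi=\varphi_\theta(w)$, and use at each $h'$ the regime supplied by the induction for the same $\theta$. By Proposition 3.1, every $q\in\mathcal P_{h,a}$ satisfies
$$\mathbb E_q[(1-w)r+F(h')]\le F(\nu),\qquad\mathbb E_q[wr+M(h')]\ge M(\nu).\tag{A.8}$$
Now
$$N(h')=w\{(1-w)r+F(h')\}-(1-w)\{wr+M(h')\}.$$
So $\mathbb E_q[N(h')]\le N(\nu)$ for every $q$, and therefore $\operatorname{Reg}^\pi(\nu)\le\overline{\mathbb E}_{h,a}[N(h')]/\varphi\le t$.

For the second bound, put $c=(1-\theta)/\varphi$. By (A.3), $cw\ge1$. The induction gives
$$\begin{aligned}
r+L^\pi(h')&\ge r+S(h')-cN(h')\\
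&=\{1+c(1-w)\}\{wr+M(h')\}-(cw-1)\{(1-w)r+F(h')\}.
\end{aligned}$$
By (A.8), the $q$-expectation of the right side is at least
$$\{1+c(1-w)\}M(\nu)-(cw-1)F(\nu)=S(\nu)-cN(\nu).$$
Minimizing over $q$ proves the bound.

*Nodes $\nu=h$.* There are finitely many deterministic regimes, so it suffices to obtain the two bounds for each $t>N(h)/\varphi_\theta(w(h))$. Write $S=S(h)$ and $w_a=w(h,a)$. Proposition 3.1 gives
$$M(h)=\sum_aM(h,a),\qquad S=\max_aS(h,a).$$
Put $d_a=S-S(h,a)\ge0$ and $N_a=\{N(h,a)+w_ad_a\}/t\ge0$. Then $N_{+1}+N_{-1}=N(h)/t<\varphi_\theta(w(h))$.

Lemma A.1 supplies an action $a$ with $N_a<\varphi:=\varphi_{\theta_a}(w_a)$. Since $\varphi_1\equiv0$, we have $\theta_a<1$. In particular $x_{-a}<1$, so $N_{-a}/(1-w_{-a})=x_{-a}\le\theta_a$. By (A.7),
$$U(h,-a)\le S(h,-a)+\frac{N(h,-a)}{1-w_{-a}}\le S+\theta_at.\tag{A.9}$$

Let $\pi$ take $a$ at $h$ and then follow the regime supplied by the induction at $(h,a)$ for the parameter $\theta_a$. Put $t'=N(h,a)/\varphi$. From $N_a<\varphi$ and (A.3),
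$$t\ge t'+\frac{w_ad_a}{\varphi}\ge t'+\frac{d_a}{1-\theta_a}.$$
Hence $\operatorname{Reg}^\pi(h,a)\le t'\le t$, and
$$L^\pi(h,a)\ge S-d_a-(1-\theta_a)t'\ge S-(1-\theta_a)t.\tag{A.10}$$
By (A.9) and (A.10), $U(h,-a)-L^\pi(h,a)\le t$. So (3.1) gives $\operatorname{Reg}^\pi(h)\le t$. Since $\theta_a\ge\theta$, (A.10) also gives $L^\pi(h)\ge S-(1-\theta)t$. ∎

At $h_1$ we have $w=1$ and $N=F=\operatorname{Reg}^\sigma(h_1)$. Lemma A.2 with $\theta=0$ gives $\rho^{\det}(h_1)\le e\operatorname{Reg}^\sigma(h_1)$. The right side is continuous in $\sigma$, so the inequality extends to all regimes. This proves the upper bound in Theorem 4.1.

#### A.4.3 Sharpness

In the stopping problem, take $c_k=(K+1-k)/K$ and $u_k=1+c_k$ for $k\le K$. By (A.2), every deterministic regime has maximum regret 1 at $h_1$.

Put $G_j=(1+1/K)^{j-1-K}$ for $1\le j\le K+1$, and $G_0=0$. Since $G_{K+1}=1$, there is a regime $\sigma$ whose planned stopping stage is $j$ with probability $g_j=G_j-G_{j-1}$.

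Under a model $p$, let $I$ be the first stage at which repeated use of $+1$ would pay, with $I=K+1$ if it never does. Stopping at $j$ earns $c_j$ if $j\le I$, and earns $1+c_I$ otherwise. No regime earns more than $1+c_I$. So the regret of $\sigma$ under $p$ is at most $\mathbb E_p[D_I]$, where
$$D_i=\sum_{j\le i}g_j(1+c_i-c_j).$$
We have $D_1=G_1$ and $D_{i+1}-D_i=g_{i+1}-G_i/K=0$. Hence $\operatorname{Reg}^\sigma(h_1)\le G_1=(1+1/K)^{-K}$. ∎

### A.5 Proof of Theorem 5.1

**Lemma A.3 (Comparison with any deterministic regime).** Let $1\ge\gamma_1\ge\dots\ge\gamma_K>\gamma_{K+1}=0$, and let $\pi$ be given by (5.1). Put
$$B_k=\max_{k\le j\le K}\max\Big\{1+\gamma_j,\ \frac{1+\gamma_{j+1}}{\gamma_j}\Big\},\qquad B_{K+1}=0.$$
For every deterministic $\sigma$ and every history $h$ at stage $k$,
$$L^\sigma(h)-L^\pi(h)\le\gamma_k\operatorname{Reg}^\sigma(h),\qquad\operatorname{Reg}^\pi(h)\le B_k\operatorname{Reg}^\sigma(h).$$

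*Proof.* Both claims are trivial at stage $K+1$. At stage $k\le K$, let $a=\sigma(h)$, $b=-a$ and $\rho=\operatorname{Reg}^\sigma(h)$. A subscript $a$ or $b$ denotes evaluation at $(h,a)$ or $(h,b)$. By (3.1),
$$\rho=\max\{\operatorname{Reg}^\sigma_a,\ U_b-L^\sigma_a\}.$$
The induction hypothesis, Proposition 3.1 and the inequality $\underline{\mathbb E}f-\underline{\mathbb E}g\le\overline{\mathbb E}(f-g)$ give
$$L^\sigma_a-L^\pi_a\le\gamma_{k+1}\operatorname{Reg}^\sigma_a,\qquad\operatorname{Reg}^\pi_a\le B_{k+1}\rho.\tag{A.11}$$
Consequently,
$$U_b-L^\pi_a\le(1+\gamma_{k+1})\rho.\tag{A.12}$$
If $\pi(h)=a$, both claims follow from (A.11), (A.12) and (3.1).

Suppose $\pi(h)=b$, so that $L^\pi_a+\gamma_kU_a\le L^\pi_b+\gamma_kU_b$. Since $0\le\operatorname{Reg}^\sigma_a\le U_a-L^\sigma_a$ and $\gamma_{k+1}\le\gamma_k$,
$$L^\sigma_a-L^\pi_b=(L^\sigma_a-L^\pi_a)+(L^\pi_a-L^\pi_b)\le\gamma_k(U_a-L^\sigma_a)+\gamma_k(U_b-U_a)\le\gamma_k\rho.$$
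This is the first claim. It also gives $\operatorname{Reg}^\pi_b\le U_b-L^\pi_b\le(1+\gamma_k)\rho$. Finally, since $L^\pi_b\le U_b$ and $\gamma_k\le1$,
$$\gamma_k(U_a-L^\pi_b)\le\gamma_kU_b+(1-\gamma_k)L^\pi_b-L^\pi_a\le U_b-L^\pi_a\le(1+\gamma_{k+1})\rho.$$
The second claim now follows from (3.1). ∎

*Part 1.* If $\gamma_1=\dots=\gamma_K=1$, then $B_k=2$ for all $k\le K$.

*Part 2.* The case $K=1$ is immediate. For $K\ge2$, write $C=C_K$. The stated weights satisfy $1+\gamma_{j+1}=C\gamma_j$ and $\gamma_2=C-1$. So $B_k=C$ for $2\le k\le K$, and Lemma A.3 covers these stages. At stage 1, let $\sigma$ attain $\rho^{\det}(h_1)$. By (A.11) and (A.12), taking $\sigma(h_1)$ and then following $\pi$ has maximum regret at most $\max\{B_2,1+\gamma_2\}\,\rho^{\det}(h_1)=C\rho^{\det}(h_1)$. The action that minimizes (3.1) does at least as well.

*Part 3.* Write $C=C_K$. In the stopping problem, take
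$$c_k=\sum_{i=0}^{K-k}C^i,\qquad u_k=c_k+C^{K-k+1}.$$
By (A.2), every deterministic regime has positive maximum regret at each $h_k$. At $h_k$, stopping at $k$ has maximum regret $C^{K-k+1}$, whereas stopping at $k+1$ has maximum regret $C^{K-k}$. A regime that takes $-1$ at some $h_k$ therefore has ratio at least $C$ there. A regime that never does so has $\operatorname{Reg}^\pi(h_1)=c_1=C^K$, by the definition of $C$, while $\rho^{\det}(h_1)\le C^{K-1}$. This proves the first claim.

Now apply a backward induction rule to this problem. If it takes $+1$ at every $h_k$, the second claim holds already. Otherwise it takes $-1$ at some $h_k$. Modify the problem so that both actions pay 0 surely at $h_1,\dots,h_{k-1}$. The sets at $h_k$ and its descendants are unchanged, so the rule still takes $-1$ at $h_k$. Its value from $h_1$ is therefore 0 or $c_k$, and its maximum regret is at least $u_k-c_k=C^{K-k+1}$. In the modified problem, every deterministic regime still has positive maximum regret at $h_1$, and stopping at $k+1$ has maximum regret $C^{K-k}$. ∎

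## B Proof Concerning the Estimator

### B.1 Proof of Theorem 6.1

Fix a deterministic regime $\sigma$, and write $T=\hat U+\hat L$. We first show that, for every $(h,a)$,
$$|\hat U(h,a)-U(h,a)|\le\mathcal E(h),\qquad|\hat L(h,a)-L^{\hat\pi}(h,a)|\le\mathcal E(h),\qquad T(h,a)\ge2L^\sigma(h,a)-2\mathcal E(h).\tag{B.1}$$
The first two bounds follow by backward induction, because both $|\overline{\mathbb E}f-\overline{\mathbb E}g|$ and $|\underline{\mathbb E}f-\underline{\mathbb E}g|$ are at most $\overline{\mathbb E}|f-g|$.

For the third, the induction hypothesis gives
$$T(h')\ge T(h',\hat\pi(h'))\ge T(h',\sigma(h'))\ge2L^\sigma(h')-2\mathcal E(h')$$
at each nonterminal $h'$. The resulting bound on $T(h')$ is trivial at terminal $h'$. Since $\overline{\mathbb E}f+\underline{\mathbb E}g\ge\underline{\mathbb E}(f+g)$,
$$T(h,a)\ge\underline{\mathbb E}_{h,a}[2r+T(h')]-2\delta(h)\ge2L^\sigma(h,a)-2\mathcal E(h).$$

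Next we show by backward induction that
$$L^\sigma(h)-L^{\hat\pi}(h)\le\operatorname{Reg}^\sigma(h)+4\mathcal E(h),\qquad\operatorname{Reg}^{\hat\pi}(h)\le2\operatorname{Reg}^\sigma(h)+8\mathcal E(h).\tag{B.2}$$
Use the notation $a,b,\rho$ from the proof of Lemma A.3, and write $\mathcal E=\mathcal E(h)$. As in (A.11) and (A.12), the induction hypothesis gives
$$L^\sigma_a-L^{\hat\pi}_a\le\rho+4\mathcal E,\qquad\operatorname{Reg}^{\hat\pi}_a\le2\rho+8\mathcal E,\qquad U_b-L^{\hat\pi}_a\le2\rho+4\mathcal E.$$
These bounds prove (B.2) when $\hat\pi(h)=a$.

If $\hat\pi(h)=b$, then $T_b\ge T_a$, and (B.1) gives
$$U_b+L^{\hat\pi}_b\ge T_a-2\mathcal E\ge\max\{2L^\sigma_a,\ U_a+L^{\hat\pi}_a\}-4\mathcal E.$$
The first term in the maximum yields
$$L^\sigma_a-L^{\hat\pi}_b\le U_b-L^\sigma_a+4\mathcal E\le\rho+4\mathcal E,$$
and hence $\operatorname{Reg}^{\hat\pi}_b\le U_b-L^{\hat\pi}_b\le2\rho+4\mathcal E$. The second term yields
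$$U_a-L^{\hat\pi}_b\le U_b-L^{\hat\pi}_a+4\mathcal E\le2\rho+8\mathcal E.$$
With (3.1), this proves (B.2). Minimizing over $\sigma$ gives the first claim of the theorem.

Finally, the recursion defining $\mathcal E$ is the optimistic Bellman equation for the stage rewards $\delta$. So there are a deterministic regime and a model under which $\mathcal E(x_1)=\mathbb E[\sum_k\delta(H_k)\mid X_1=x_1]$ for every $x_1$. The density condition then gives $\mathbb E[\mathcal E(X_1)]\le\sum_k\mathsf c_k\,\mathbb E[\delta(H_k^{\mathrm{obs}})]$, and the second claim follows. ∎
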